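# Reduced Cost Dictionaries for Predict-then-Optimize under Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost predictors for linear programs are often trained on a large corrupted sample, with only a small clean sample at hand. We ask how many clean points the corrupted sample is worth. We consider a well-specified linear predictor with $q$ sub-Gaussian features, sub-Gaussian noise with independent coordinates, and $n=\tilde\Omega(q^2)$ points, a small fraction $\beta$ of which have adversarial labels. A polynomial-time reweighting of least squares then attains the regret bound of $\min\{n,\sqrt{qn}/\beta\}$ clean points, up to logarithmic factors and an additive term nearly linear in $\beta$. This holds for every explicitly given bounded linear program. The proof shows that every such program is sparse in a computable dictionary of reduced cost directions.

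For a constant feature and Gaussian noise we prove two nearly matching lower bounds, both of which allow a clean validation set. Under the bipartite planted clique conjecture, the exchange rate $\sqrt n/\beta$ cannot be polynomially improved in polynomial time. Unconditionally, on some programs with auxiliary variables, methods that make polynomially many solver calls and do not read the constraints obtain only the value of about $1/\beta^2$ clean points.

## 1 Introduction

A model that predicts travel times or prices is usually judged by the decisions that an optimizer makes from its output. When some training labels are wrong, one would like to repair the pipeline without replacing the model or the optimizer. Zhang, Amin and Perakis [1] propose to reweight the training points by their influence on the reduced costs of the downstream linear program (LP), guided by a small clean validation set. As they note, their theory compares upper bounds on regret. Those bounds also pass through the Euclidean error of the whole parameter matrix. Two questions behind their proposal therefore remain. How much clean data is a corrupted training set worth? Can reduced costs achieve anything that calls to a solver cannot?

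Let $L$ be the diameter of the feasible region, $w$ its Gaussian width, and $\sigma$ the noise level. Least squares on $m$ clean points has regret $\tilde O(\sigma w\sqrt{q/m})$. Under the assumptions in the abstract, we give a polynomial-time reweighting of $n$ corrupted points whose regret is

$$
\tilde O\Big(\sigma w\sqrt{q/n_{\rm eff}}\Big)+O\big(\sigma L\beta\log(1/\beta)\big),
\qquad n_{\rm eff}=\min\{n,\sqrt{qn}/\beta\}.
$$

Beyond $w$ and $L$, the size of the LP enters only through logarithms. We need no nondegeneracy, margin or alignment condition, no bound on the size of the corruptions, and no validation data.

The table describes the case of a constant feature, standard Gaussian noise, small $\beta$, $n\ge\beta^{-2}$ and $m\le n$ validation points. It omits the term $L\beta\log(1/\beta)$ and subpolynomial factors.

| Learner | Regret | Status |
|---|---|---|
| Polynomially many solver calls | $w/\sqrt{m+\beta^{-2}}$ | Attained on every LP; optimal on some LPs with auxiliary variables (Theorem 4) |
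| Polynomial time, reads the constraints | $w/\sqrt{m+\sqrt n/\beta}$ | Attained on every LP (Theorem 2); conditionally optimal on assignment and shortest-path LPs (Theorem 3) |
| Unlimited time, reads the constraints | $w/\sqrt{m+n}$ | Attained on those LPs by a standard median argument (Remark 2) |

Reading the constraints thus gives a polynomial advantage over black-box use of a solver, which includes training with SPO+ subgradients. On the LPs of Theorem 3, the validation set becomes more useful than the training set at $m\approx\sqrt n/\beta$.

The main new ingredient is geometric. Reduced costs are normally taken with respect to a basis. We allow any linear rule for the dual prices and optimize that rule. This gives one unit vector per LP variable, such that every difference of two decisions is a combination of these vectors with $\ell_1$-norm $\tilde O(w)$ (Theorem 1). Tools designed for sparse estimation then apply to an arbitrary LP.

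## 2 Related Work

**Decision-aware learning.** Elmachtoub and Grigas [2] introduced the SPO+ loss, and Hu, Kallus and Mao [3] analyzed plug-in regression on clean data. Lawless and Zhou [4] reweight a prediction loss by regret. We take the corrupted-label setting and the reduced cost influence function (RCIF) from [1]. Our algorithm differs from theirs because it constrains second moments of RCIFs instead of scoring their averages.

**Reweighting under noisy data.** Influence functions and validation-guided weights are developed in [5, 6], and learning from trusted and untrusted samples in [7]. Efficient robust estimation in Euclidean norm [8, 9] requires a sample size at least proportional to the dimension. For general norms, Steinhardt, Charikar and Valiant [10] give an efficient estimator when quadratic forms can be approximately maximized over the dual ball. The estimators of [11, 12] depend on Gaussian width but are not known to run in polynomial time for general polyhedral norms.

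**Sparse robust estimation.** The closest algorithm is that of Balakrishnan, Du, Li and Singh [13], which estimates a $k$-sparse mean from $\tilde O(k^2/\beta^2)$ samples. We adapt their entrywise relaxation, which originates in sparse PCA [14], and iterate it in the manner of robust gradient descent [15]. Used in the original coordinates, that approach pays for the $\ell_1$-diameter of the feasible region, which can be polynomially larger than $w$. The $k^2$ barrier was studied in [16, 17]. Our reduction follows the method of Brennan and Bresler [17], with a different mixing matrix that also produces the clean validation set.

**Geometry of polytopes.** The proof of Theorem 1 combines a minimax step with Gaussian trace duality, a standard tool in the study of polytopes with few facets [18, 19]. Linear rules for dual variables also appear in stochastic programming [20]. Theorem 4 hides a vertex outside a ball, as in the oracle lower bounds for diameter of Brieden et al. [21].

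## 3 Setting

**Downstream optimization.** The decision for a cost $c\in\mathbb R^d$ is $x^*(c)\in\arg\min_{x\in\mathcal X}c^\top x$, where

$$
\mathcal X=F\mathcal Q,\qquad \mathcal Q=\{\xi\in\mathbb R^N: A\xi=b,\ \xi\ge0\},
$$

and $\mathcal Q$ is nonempty and bounded. The case $F=I$ is that of [1], and general $F$ permits auxiliary variables. We write $A_k$ and $F_k$ for columns.

**Upstream predictor and data.** Clean labels are $c_i=\theta^\star z_i+\varepsilon_i$ with $\theta^\star\in\mathbb R^{d\times q}$. We observe training pairs $(z_i,\tilde c_i)_{i\le n}$, where $\tilde c_i=c_i$ outside an unknown set $\mathcal C$ of size at most $\beta n$. There may also be $m$ independent clean validation pairs.

**Fitting algorithm.** Our estimator minimizes $\sum_ip_i\|\theta z_i-\tilde c_i\|^2$ for weights in

$$
\mathcal W=\Big\{p\in[0,1]^n:\ \sum_ip_i\ge(1-\beta)n\Big\}.
$$

We treat convex programs as solved exactly. The proofs use only feasibility and optimality within a constant factor.

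## 4 Preliminaries

**Width and regret.** Let $h(c)=\max_{x,x'\in\mathcal X}c^\top(x-x')$, which is a seminorm. For a standard Gaussian vector $\gamma$, the width is $w=\mathbb E\max_{x\in\mathcal X}\gamma^\top x=\frac12\mathbb Eh(\gamma)$. Considering two points at distance $L$ gives $L\le\sqrt{2\pi}\,w$.

For a fresh feature $z$, define

$$
\mathrm{Reg}(\theta)=\mathbb E_z\big[(\theta^\star z)^\top\big(x^*(\theta z)-x^*(\theta^\star z)\big)\big].
$$

This is the expected regret of [1] minus that of $\theta^\star$. Optimality of $x^*(\theta z)$ gives $\mathrm{Reg}(\theta)\le\mathbb E_zh((\theta-\theta^\star)z)$.

**Influence functions.** We whiten the training features so that $\frac1n\sum_iz_iz_i^\top=I$, and apply the same map to test features. We identify the matrix $ru^\top$ with the vector $r\otimes u$. If $r_i=\tilde c_i-\theta z_i$ is the residual at the least squares fit, the influence of point $i$ on that fit is $g_i=r_i\otimes z_i$. Its RCIF along a direction $a$ at a context $z$ is $\langle a\otimes z,g_i\rangle$ [1, Lemma 1]. We use the same formulas at any $\theta$.

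## 5 Reduced cost dictionary

A matrix $Z$ assigns the dual prices $Z^\top c$ to each cost $c$. The resulting reduced cost of variable $k$ is $c^\top\delta_k(Z)$, where

$$
\delta_k(Z)=F_k-ZA_k .
$$

For $F=I$ and a basis $B$, the choice $Z=F_BA_B^{-1}$ recovers the edge directions $\delta(B,k)$ of [1]. For every $Z$ and all $\xi,\xi'\in\mathcal Q$,

$$
F\xi-F\xi'=\sum_k(\xi_k-\xi_k')\,\delta_k(Z). \tag{1}
$$

We measure the size of this expansion by $\Phi(Z)=\max_{\xi\in\mathcal Q}\sum_k\xi_k\|\delta_k(Z)\|$.

**Theorem 1 (Sparsity in reduced cost directions).** *For every LP as in Section 3,*

$$
\frac{w}{\sqrt{2\log 2N}}\ \le\ \inf_Z\Phi(Z)\ \le\ 3.3\,w\sqrt{\log 2N}.
$$

*The infimum is the value of the second-order cone program*

$$
\inf_{y,Z}\ \big\{b^\top y:\ A_k^\top y\ge\|F_k-ZA_k\|\ \text{ for all }k\big\}.
$$

**Definition 1 (Reduced cost dictionary).** Compute $Z$ with $\Phi:=\Phi(Z)\le4w\sqrt{\log2N}$. The dictionary $\mathcal A$ consists of the normalized nonzero vectors $\delta_k(Z)$ and the coordinate vectors $e_1,\dots,e_d$.

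The dictionary does not depend on the data. By (1),

$$
h(c)\le2\Phi\max_{a\in\mathcal A}|a^\top c|\qquad\text{for all }c. \tag{2}
$$

### 5.1 Reweighting program

Set

$$
\Lambda=\log(2nNd),\qquad \nu=\Lambda^3\sqrt{q/n},\qquad s=1+\beta/\nu .
$$

For a symmetric $dq\times dq$ matrix $E$, let

$$
|E|_{\mathcal A}=\max_{a,a'\in\mathcal A}\big\|(a\otimes I_q)^\top E\,(a'\otimes I_q)\big\|_{\rm op}.
$$

Given $\theta$, form the residuals $r_i$ and influences $g_i$. Let $S$ be the diagonal matrix of trimmed variances $S_{jj}=\min_{p\in\mathcal W}\frac1n\sum_ip_ir_{ij}^2$. Solve the semidefinite program

$$
\min_{p\in\mathcal W,\ E,\ \tau}\ \tau
\quad\text{subject to}\quad
\frac1n\sum_ip_i\,g_ig_i^\top\preceq(S+\tau I_d)\otimes I_q+E,
\qquad s|E|_{\mathcal A}\le\tau. \tag{3}
$$

The program asks that the weighted influences have second moments no larger than those of clean noise. When $n\ll dq$, even clean data violate this in operator norm. The slack $E$ absorbs that sampling error, but must be small on every pair of dictionary directions.

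### 5.2 Iterative reweighting

Start from $\theta=0$. In each round, solve (3) and replace $\theta$ by the weighted least squares fit with the resulting weights. Output the fit $\hat\theta$ after $J$ rounds. Each round takes polynomial time and uses only the data, the LP and $\beta$.

## 6 Theoretical results

### 6.1 Setting and assumptions

- **(A1) Features.** The features are i.i.d. with $\Sigma_z=\mathbb Ezz^\top\succ0$, and $\|u^\top\Sigma_z^{-1/2}z\|_{\psi_2}\le\kappa$ for every unit vector $u$.
- **(A2) Noise.** The vectors $\varepsilon_i$ are i.i.d. and independent of the features. Their coordinates are independent and centered, with $\psi_2$-norm at most $\sigma$. The variances are unknown.
- **(A3) Corruption.** An adversary who sees all the data chooses $\mathcal C$ and the labels on it. We have $1/n\le\beta\le\beta_0$.
- **(A4) Sample size.** We have $n\ge C_0q(q+\Lambda^6)$.

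The constants $\beta_0,C_0,C$ depend only on $\kappa$, and $C$ may change between lines. Bounded features with $\|z\|\le R$ and $\Sigma_z\succeq\mu I$ satisfy (A1) with $\kappa=O(R/\sqrt\mu)$. The *location model* is the special case $z\equiv1$, $\varepsilon_i\sim N(0,I_d)$. All proofs are in the appendix.

### 6.2 Regret of the reweighted estimator

We measure error against matrices that are sparse in the dictionary:

$$
\mathcal P=\Big\{\Pi=\sum_{a\in\mathcal A}a\,u_a^\top:\ \sum_a\|u_a\|\le\sqrt s,\ \|\Pi\|_F\le1\Big\},
\qquad \|\Delta\|_{\mathcal P}=\max_{\Pi\in\mathcal P}\langle\Pi,\Delta\rangle .
$$

**Lemma 1 (Contraction).** *Under (A1)–(A4), the following holds with probability at least $1-1/n$, in the whitened coordinates. For every corruption and every $\theta$, one round returns $\theta^+$ with*

$$
\|\theta^+-\theta^\star\|_{\mathcal P}\le\tfrac12\|\theta-\theta^\star\|_{\mathcal P}+C\sigma\big(\nu+\beta\log(1/\beta)\big).
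$$

**Theorem 2 (Regret for every LP).** *Assume (A1)–(A4), and let $J\ge\log_2(2+n\|\theta^\star\Sigma_z^{1/2}\|_F/\sigma)$. With probability at least $1-1/n$,*

$$
\mathrm{Reg}(\hat\theta)\le\mathbb E_zh\big((\hat\theta-\theta^\star)z\big)\le
C\sigma\Lambda^5w\sqrt{\frac q{n_{\rm eff}}}+C\sigma L\beta\log\frac1\beta,
$$

*where $n_{\rm eff}=\min\{n,\sqrt{qn}/\beta\}$.*

**Remark 1.** In the location model with $m=0$, every estimator on every LP has worst-case expected regret $\Omega(w/\sqrt n+L\beta)$. In that model, Theorem 2 is therefore minimax optimal up to logarithms for each individual LP when $n\le\beta^{-2}$ or $n\ge(w/L)^4/\beta^2$. Clean data reach regret $L\beta$ at $n\approx(w/L)^2/\beta^2$. Efficient robustness thus at most squares the complexity $(w/L)^2$.

The guarantee also extends robust sparse mean estimation to any polyhedral constraint, such as monotonicity or bounded total variation. Let $B_2$ be the Euclidean unit ball.

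**Corollary 1.** *Suppose $z\equiv1$ and $\theta^\star$ is known to lie in a polytope $\mathcal K$ given by an LP. For $t>0$, let $w_t$ be the width of $(\mathcal K-\mathcal K)\cap tB_2$. Under (A2)–(A4), a polynomial-time estimator has Euclidean error at most*

$$
t+C\sigma\beta\log(1/\beta)+\tilde O\big(\sigma w_t/(t\sqrt{n_{\rm eff}})\big)
$$

*with probability at least $1-1/n$.*

### 6.3 Validation-size regimes in polynomial time

**Assumption 1 (Bipartite planted clique [17]).** Let $n$ and $d$ be polynomially related, with $k\le n^{1/2-\epsilon}$ and $k'\le d^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Consider a uniform matrix in $\{0,1\}^{n\times d}$, and the same matrix with a uniformly random $k\times k'$ submatrix set to one. No randomized polynomial-time test distinguishes the two with advantage bounded away from zero.

Call $\mathcal X\subset\mathbb R^{\ell\times\ell}$ a *selection polytope* if it has a polynomial-size LP, contains all permutation matrices, and lies in $\{x\in[0,1]^{\ell\times\ell}:\sum x_{ij}=\ell\}$. Examples are the assignment polytope and the shortest-path polytope of $\ell$ consecutive stages with $\ell$ parallel arcs each.

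**Theorem 3 (Optimality of the exchange rate).** *Adopt Assumption 1 and fix $\alpha,\epsilon>0$. Consider the location model on a selection polytope with $\ell=\lceil n^\alpha\rceil$, $n^{-1/2}\le\beta<1/2$ and $0\le m\le n$ clean points. No polynomial-time learner can guarantee, for all large $n$, all $\theta^\star$ and all adversaries, regret at most*

$$
n^{-\epsilon}\,\frac{w}{\sqrt{m+\sqrt n/\beta}}
$$

*with probability at least $1/2$.*

**Remark 2.** Take $\alpha\in[1/2,1)$ and $\beta\le\beta_0$. On selection polytopes $w=\Omega(\ell)$ and $L\le\sqrt{2\ell}$, so the first term of Theorem 2 dominates. The better of our estimator and validation-only least squares then matches Theorem 3 within $n^{o(1)}$, and the two cross at $m\approx\sqrt n/\beta$. This limit is computational, since exponential time suffices for regret $\tilde O(w/\sqrt n+L\beta)$. On other LPs, combining the two datasets may still help.

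### 6.4 Reduced costs versus solver calls

A *solver-only learner* sees the data but accesses $\mathcal X$ only by evaluating $x^*(\cdot)$ at $T$ costs of its choice. Its decision is the answer to the last call, and its computation is otherwise unrestricted. This class contains Huber or trimmed regression followed by one solve. It also contains methods based on SPO+ subgradients, including the SPO influence baseline of [1].

**Theorem 4 (Solver calls do not suffice).** *There is an absolute constant $C$ with the following property. Let $T\ge2$, $C/n\le\beta<1/2$, $m\ge0$ and $\omega\ge C\sqrt{\log T}$. For every solver-only learner there is an instance of the location model with $d=O((n+m)^2\omega^4)$, $N=O(d)$, $L\le2$ and $w\le3\omega$ on which its regret is at least*

$$
\frac{\omega}{C\sqrt{m+\beta^{-2}\log T}}
$$

*with probability at least $1/2$. The LP has auxiliary variables, which the solver does not report.*

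**Remark 3.** The better of trimming in the seminorm $h$ and validation-only least squares matches this bound up to logarithms. For $m\le\beta^{-2}\le n$, $\beta\le\beta_0$, $\omega=n^{1/4}$ and polynomial $T$, Theorem 2 improves on every solver-only learner by a factor $\tilde\Omega((n\beta^2)^{1/4})$.

## 7 Conclusion

Every bounded LP has a computable system of reduced costs in which it is nearly as sparse as its Gaussian width allows. Under (A1)–(A4), reweighting in this system turns $n$ corrupted points into the equivalent of $\min\{n,\sqrt{qn}/\beta\}$ clean ones, up to logarithms and the corruption floor. In the location model this rate is conditionally optimal in the worst case over LPs, and solver calls alone cannot always attain it.

Our lower bounds do not address the dependence on $q$. The upper bound requires a well-specified linear predictor, independent noise coordinates and a small corruption rate. Program (3) is large, and we report no experiments. Finding a first-order reweighting with the same guarantee is a natural next step.

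## References

[1] W. Zhang, S. Amin, G. Perakis. Reduced cost influence functions for predict-then-optimize under noisy data. arXiv:2611.02086, 2026.

[2] A. Elmachtoub, P. Grigas. Smart "predict, then optimize". *Management Science*, 2022.

[3] Y. Hu, N. Kallus, X. Mao. Fast rates for contextual linear optimization. *Management Science*, 2022.

[4] C. Lawless, A. Zhou. A note on task-aware loss via reweighing prediction loss by decision-regret. Preprint, 2022.

[5] P. W. Koh, P. Liang. Understanding black-box predictions via influence functions. *ICML*, 2017.

[6] M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.

[7] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. *STOC*, 2017.

[8] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

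[9] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[10] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[11] G. Lugosi, S. Mendelson. Near-optimal mean estimators with respect to general norms. *Probability Theory and Related Fields*, 2019.

[12] J. Depersin, G. Lecué. Optimal robust mean and location estimation via convex programs with respect to any pseudo-norms. *Probability Theory and Related Fields*, 2022.

[13] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. *COLT*, 2017.

[14] A. d'Aspremont, L. El Ghaoui, M. Jordan, G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, 2007.

[15] A. Prasad, A. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. *JRSS B*, 2020.

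[16] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[17] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[18] T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 1977.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.

[20] D. Kuhn, W. Wiesemann, A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. *Mathematical Programming*, 2011.

[21] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Approximation of diameters: randomization doesn't help. *FOCS*, 1998.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge, 2012.

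[23] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[24] A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

[25] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

## A Technical appendices and supplementary material

### A.1 Proof of Theorem 1

The cone program follows from LP duality applied to the maximum that defines $\Phi(Z)$.

**Lower bound.** For $\xi\in\mathcal Q$,

$$
\gamma^\top F\xi=\gamma^\top Zb+\sum_k\xi_k\gamma^\top\delta_k(Z)
\le\gamma^\top Zb+\Phi(Z)\max_{k:\,\delta_k\ne0}\frac{|\gamma^\top\delta_k|}{\|\delta_k\|}.
$$

Maximizing over $\xi$ and taking expectations gives $w\le\Phi(Z)\sqrt{2\log2N}$.

**Upper bound.** The function $\sum_k\xi_k\|F_k-ZA_k\|$ is linear in $\xi$ and convex in $Z$, and $\mathcal Q$ is compact. By the minimax theorem, it suffices to bound its infimum over $Z$ for each fixed $\xi\in\mathcal Q$.

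Let $U$ range over $N\times d$ matrices whose rows satisfy $\|U_k\|\le\xi_k$. This set is compact, so a second use of the minimax theorem gives

$$
\inf_Z\sum_k\xi_k\|F_k-ZA_k\|=\inf_Z\max_U\operatorname{tr}((F-ZA)U)=\max_{U:\,AU=0}\operatorname{tr}(FU).
$$

Fix such a $U$ with $AU=0$, and put $t=\max_{k:\,\xi_k>0}|U_k\gamma|/\xi_k$. If $t>0$, both points $\xi\pm U\gamma/t$ belong to $\mathcal Q$. If $t=0$, then $U\gamma=0$. In either case $\gamma^\top FU\gamma\le\frac t2h(\gamma)$. Hence

$$
\operatorname{tr}(FU)=\mathbb E\,\gamma^\top FU\gamma\le\tfrac12\sqrt{\mathbb Et^2\cdot\mathbb Eh(\gamma)^2}.
$$

Each $U_k\gamma/\xi_k$ is a centered Gaussian with variance at most one. Therefore $\mathbb Et^2\le4\log\mathbb Ee^{t^2/4}\le4\log2N$.

Since $h$ is $L$-Lipschitz, the Gaussian Poincaré inequality gives $\mathbb Eh(\gamma)^2\le4w^2+L^2\le(4+2\pi)w^2$. The claim follows from $\sqrt{4+2\pi}<3.3$. ∎

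### A.2 Regularity of the clean data

Through Section A.4, scale so that $\sigma=1$. Write $\mathbb E_n$ for the average over $i\le n$, and define

$$
\Sigma=\operatorname{Cov}(\varepsilon),\qquad
E_0=\mathbb E_n\big[(\varepsilon_i\varepsilon_i^\top-\Sigma)\otimes z_iz_i^\top\big],\qquad
\chi=\beta\log^2(1/\beta)+\nu .
$$

The matrix $\Sigma$ is diagonal with norm at most $C$. For small $\beta_0$ and large $C_0$, we have $s\nu=\nu+\beta\le\chi\le1$.

We use three properties of $\mathcal P$.

- **(P1)** If $\Pi\in\mathcal P$ and $\|G\|_{\rm op}\le1$, then $\Pi G\in\mathcal P$.
- **(P2)** If $\Pi\in\mathcal P$, then $|\langle\Pi,E\,\Pi\rangle|\le s|E|_{\mathcal A}$, where $\Pi$ is viewed as a vector.
- **(P3)** If $\|\Delta\|_{\mathcal P}\le\rho$, then $\Delta=\Delta_1+\Delta_2$ with $\|\Delta_1\|_F\le\rho$ and $\max_a\|\Delta_2^\top a\|\le\rho/\sqrt s$.

The first two follow by expanding $\Pi=\sum_a au_a^\top$. For the third, $\mathcal P$ is the intersection of the Frobenius unit ball and a compact convex set containing zero. Its support function is therefore the infimal convolution of theirs, and the infimum is attained.

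**Lemma 2.** *With probability at least $1-1/n$, the following hold after whitening. Here $v$ ranges over $[0,1]^n$ with $\mathbb E_nv_i\le2\beta$.*

- **(R1)** $\mathbb E_n(u^\top z_i)^4\le C\|u\|^4$ *for all $u$, and a fresh feature satisfies* $\|u^\top z\|_{\psi_2}\le C\|u\|$.
- **(R2)** $\max_{a\in\mathcal A}\|\mathbb E_n(a^\top\varepsilon_i)z_i\|\le C\nu$ *and* $|E_0|_{\mathcal A}\le C\nu$.
- **(R3)** $\mathbb E_n v_i(\varepsilon_i^\top\Pi z_i)^2\le C\chi$ *for all $v$ and all $\Pi\in\mathcal P$.*
- **(R4)** $|\mathbb E_n\varepsilon_{ij}^2-\Sigma_{jj}|\le C\nu$ *and* $\mathbb E_nv_i\varepsilon_{ij}^2\le C\chi$ *for all $v$ and $j$.*

*Proof.* First work in coordinates where $\Sigma_z=I$. By enlarging constants, each event below can be given failure probability at most $1/(20n)$.

**Features.** By [22, Theorem 5.39], any fixed $j$ of the features satisfy

$$
\Big\|\frac1j\sum z_iz_i^\top-I\Big\|_{\rm op}\le C\Big(\sqrt{\frac{q+t}j}+\frac{q+t}j\Big)
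$$

with probability at least $1-2e^{-t}$. In particular, $\|\mathbb E_nz_iz_i^\top-I\|_{\rm op}\le\min\{C\nu,1/2\}$.

A union bound shows that, for every $j$, every set of $j$ features has $\|\sum z_iz_i^\top\|_{\rm op}\le C(q+\Lambda+j\log(en/j))$. For a unit vector $u$, the $j$-th largest value of $(u^\top z_i)^2$ is thus at most $C((q+\Lambda)/j+\log(en/j))$. Squaring and summing gives

$$
\sum_i(u^\top z_i)^4\le C\big((q+\Lambda)^2+n\big)\le Cn .
$$

This proves (R1). The case $j=1$ also gives $\max_i\|z_i\|^2\le Cq\Lambda$.

**Dictionary directions.** Each coordinate of $(a^\top\varepsilon_i)z_i$ is centered and sub-exponential with norm at most $C$. Bernstein's inequality and a union bound give the first part of (R2).

For the second part, condition on the features. Each block in the definition of $|E_0|_{\mathcal A}$ has the form $\mathbb E_n\zeta_iz_iz_i^\top$, with independent centered $\zeta_i$ of sub-exponential norm at most $C$. The sub-exponential matrix Bernstein inequality [23, Theorem 6.2] applies with scale $Cq\Lambda$ and variance parameter $Cnq\Lambda$. It gives

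$$
\Pr\Big(\Big\|\sum_i\zeta_iz_iz_i^\top\Big\|_{\rm op}>t\Big)\le2q\exp\Big(-\frac{t^2}{Cq\Lambda(n+t)}\Big).
$$

Take $t=C\Lambda\sqrt{nq}$ and a union bound over at most $(N+d)^2$ pairs.

**Small subsets.** For fixed $\Pi\in\mathcal P$, put $t_i=\varepsilon_i^\top\Pi z_i$. For $k\ge2$,

$$
\|t_i\|_{L^k}\le C\sqrt k\,\big\|\,\|\Pi z_i\|\,\big\|_{L^k}\le Ck,
$$

where the last step is Minkowski's inequality over the rows of $\Pi$. Let $\phi(t)=\min\{t^2,M^2\}$, with $M=C\log(1/\beta)\le C\Lambda$ large enough that $\mathbb E[t_i^2-\phi(t_i)]\le\beta$.

With independent random signs $\iota_i$, the Rademacher average of the linear class satisfies

$$
\mathbb E\sup_{\Pi\in\mathcal P}\mathbb E_n\iota_it_i\le\sqrt s\;\mathbb E\max_a\|\mathbb E_n\iota_i(a^\top\varepsilon_i)z_i\|\le C\Lambda\sqrt{sq/n}.
$$

The function $\phi$ is $2M$-Lipschitz and bounded by $M^2$. Symmetrization, contraction and the bounded differences inequality therefore give

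$$
\sup_{\Pi\in\mathcal P}\big(\mathbb E\phi(t_i)-\mathbb E_n\phi(t_i)\big)\le CM\Lambda\sqrt{sq/n}+CM^2\sqrt{\Lambda/n}\le Cs\nu .
$$

By (P2), (R2) and the bound on $\mathbb E_nz_iz_i^\top-I$, we also have $\mathbb E_nt_i^2\le\mathbb Et_i^2+Cs\nu$ uniformly over $\mathcal P$. Consequently,

$$
\mathbb E_nv_it_i^2\le2\beta M^2+\mathbb E_n[t_i^2-\phi(t_i)]\le2\beta M^2+\beta+Cs\nu\le C\chi .
$$

This proves (R3). The same arguments with $z_i\equiv1$ and $\Pi=e_j$ prove (R4).

Finally, empirical whitening multiplies the features by a matrix of operator norm at most $\sqrt2$. This changes only the constants, where for (R3) we use (P1). ∎

### A.3 Proof of Lemma 1

Work on the event of Lemma 2. Let $\Delta=\theta^\star-\theta$, fix $\rho>\|\Delta\|_{\mathcal P}$, and put $\psi=\chi+\rho+\rho^2$. For $i\notin\mathcal C$ we have $r_i=\varepsilon_i+\Delta z_i$. For $p\in\mathcal W$, define $v_i=1-p_i\mathbf 1\{i\notin\mathcal C\}$, so that $\mathbb E_nv_i\le2\beta$.

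**Step 1: the variance estimate.** Since $e_j\in\mathcal A$ and $s\ge1$, we have $\mathbb E_n(\Delta z_i)_j^2=\|\Delta^\top e_j\|^2\le\rho^2$. Taking $p$ to be the indicator of the clean points gives

$$
S_{jj}\le\mathbb E_n(\varepsilon_i+\Delta z_i)_j^2\le\Sigma_{jj}+C\psi .
$$

Conversely, for every $p\in\mathcal W$, (R4) and Cauchy–Schwarz give

$$
\mathbb E_np_ir_{ij}^2\ge\mathbb E_n(1-v_i)(\varepsilon_i+\Delta z_i)_j^2\ge\Sigma_{jj}-C\chi-C\rho .
$$

Both matrices are diagonal, so $\|S-\Sigma\|_{\rm op}\le C\psi$.

**Step 2: the value of the program.** Split $\Delta=\Delta_1+\Delta_2$ by (P3). For $j=1,2$, let $M_j=\mathbb E_n(\Delta_jz_i\otimes z_i)(\Delta_jz_i\otimes z_i)^\top$.

By (R1) and Minkowski's inequality, $\mathbb E_n\|Gz_i\|^4\le C\|G\|_F^4$ for every matrix $G$. Cauchy–Schwarz then gives the first bound below. Hölder's inequality with four factors and (R1) give the second:

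$$
M_1\preceq C\rho^2I,\qquad |M_2|_{\mathcal A}\le C\rho^2/s. \tag{4}
$$

For the indicator $p$ of the clean points, Young's inequality gives

$$
\mathbb E_np_ig_ig_i^\top\preceq(1+\rho)(\Sigma\otimes I+E_0)+2(1+1/\rho)(M_1+M_2).
$$

Take $E=(1+\rho)E_0+2(1+1/\rho)M_2$. By (R2), (4) and Step 1, this is feasible in (3) with $\tau=C\psi$. From now on, $p$ denotes the optimal weights, so its value satisfies $\tau\le C\psi$.

**Step 3: the retained corrupted points.** Fix $\Pi\in\mathcal P$ and put

$$
t_i=\varepsilon_i^\top\Pi z_i,\qquad f_i=(\Delta z_i)^\top\Pi z_i,\qquad y_i=r_i^\top\Pi z_i,\qquad V=\operatorname{tr}(\Pi^\top\Sigma\Pi)\le C .
$$

Applying (P2) to (R2), (4) and (3), in that order, gives

$$
|\mathbb E_nt_i^2-V|\le C\chi,\qquad \mathbb E_nf_i^2\le C\rho^2,\qquad \mathbb E_np_iy_i^2\le V+C\psi .
$$

By (R3), the contribution of the clean points to the last average is

$$
\mathbb E_n(1-v_i)(t_i+f_i)^2\ge\mathbb E_nt_i^2-\mathbb E_nv_it_i^2-2\sqrt{\mathbb E_nt_i^2\cdot\mathbb E_nf_i^2}\ge V-C\psi .
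$$

Subtracting gives $\frac1n\sum_{i\in\mathcal C}p_iy_i^2\le C\psi$.

**Step 4: the refit.** Let $\Sigma_p=\mathbb E_np_iz_iz_i^\top$. By (R1) and Cauchy–Schwarz, $\Sigma_p\succeq(1-C\sqrt\beta)I\succeq I/2$. The normal equations give

$$
\big\langle\Pi,(\theta^+-\theta^\star)\Sigma_p\big\rangle
=\mathbb E_nt_i-\mathbb E_nv_it_i+\frac1n\sum_{i\in\mathcal C}p_i(y_i-f_i).
$$

By (R2), the first term is at most $C\sqrt s\,\nu\le C(\nu+\beta)$. By Cauchy–Schwarz, (R3) and Step 3, the other two are at most $C\sqrt{\beta\psi}$ in absolute value. Property (P1) removes $\Sigma_p$ at the cost of a factor two. Thus

$$
\|\theta^+-\theta^\star\|_{\mathcal P}\le C\big(\nu+\beta\log(1/\beta)+\sqrt{\beta\rho}+\sqrt\beta\,\rho\big).
$$

Use $C\sqrt{\beta\rho}\le\rho/4+C^2\beta$, choose $\beta_0$ with $C\sqrt{\beta_0}\le1/4$, and let $\rho$ decrease to $\|\Delta\|_{\mathcal P}$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

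**Theorem 2.** The initial error is at most $\sqrt2\|\theta^\star\Sigma_z^{1/2}\|_F$, and $\nu\ge n^{-1/2}$. After $J$ rounds, Lemma 1 gives

$$
\|\hat\theta-\theta^\star\|_{\mathcal P}\le\rho:=C\big(\nu+\beta\log(1/\beta)\big).
$$

Split $\hat\theta-\theta^\star=\Delta_1+\Delta_2$ by (P3). By (2) and the sub-Gaussian maximal inequality,

$$
\mathbb E_zh\big((\hat\theta-\theta^\star)z\big)\le L\,\mathbb E\|\Delta_1z\|+2\Phi\,\mathbb E\max_a|a^\top\Delta_2z|\le CL\rho+Cw\Lambda\rho/\sqrt s .
$$

Now $\rho\le C\Lambda(\nu+\beta)$, so $\rho/\sqrt s\le C\Lambda\sqrt{\nu(\nu+\beta)}$. Also $L\nu\le Cw\nu$. The bound is therefore at most

$$
CL\beta\log(1/\beta)+Cw\Lambda^5\big(\sqrt{q/n}+\sqrt\beta\,(q/n)^{1/4}\big).
$$

The last parenthesis is at most $2\sqrt{q/n_{\rm eff}}$. ∎

**Corollary 1.** By [24], there is an explicit polytope $\mathcal B$, described by an LP with $O(d)$ variables, such that $B_2\subseteq\mathcal B\subseteq2B_2$. Apply Theorem 2 to $\mathcal X=(\mathcal K-\mathcal K)\cap t\mathcal B$. This polytope has width at most $2w_t$ and diameter at most $4t$.

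Let $\tilde\theta\in\mathcal K$ minimize $h(\hat\theta-\tilde\theta)$, which is a linear program. Then $h(\tilde\theta-\theta^\star)\le2h(\hat\theta-\theta^\star)$. If $\|\tilde\theta-\theta^\star\|\ge t$, both vectors of length $t$ parallel to $\tilde\theta-\theta^\star$ lie in $\mathcal X$. In that case $2t\|\tilde\theta-\theta^\star\|\le h(\tilde\theta-\theta^\star)$, and the bound follows. ∎

### A.5 Proof of Theorem 3

Suppose such a learner exists. Put

$$
\epsilon'=\tfrac14\min\{\epsilon,\alpha,1\},\qquad d=\ell^2,\qquad k=\lfloor n^{1/2-\epsilon'}\rfloor,\qquad k'=\lfloor\ell n^{-\epsilon'}\rfloor .
$$

These parameters are covered by Assumption 1. We construct a test that contradicts it.

**Step 1: two Gaussian copies.** The Gaussian rejection kernel [25, Section 5] is a polynomial-time randomized map. It sends a fair bit to $N(0,1)$ and the bit $1$ to $N(\lambda_0,1)$, each within total variation $(nd)^{-2}$, where $\lambda_0=\Theta(1/\sqrt{\log n})$.

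Apply it entrywise to obtain $X_0$. With a fresh standard Gaussian matrix $G$, set $X=(X_0+G)/\sqrt2$ and $X'=(X_0-G)/\sqrt2$. Up to total variation $o(1)$,

$$
X=\lambda uv^\top+W,\qquad X'=\lambda uv^\top+W',\qquad\lambda=\lambda_0/\sqrt2,
$$

with independent standard Gaussian matrices $W,W'$. In the planted case, $u$ and $v$ indicate the planted rows and columns. In the null case they are zero.

**Step 2: training and validation data.** Let $\varrho=(m+2\sqrt n/\beta)^{-1}$. Then $\varrho k\le\beta/2$, $\varrho m\le1$ and $\varrho n\ge1/3$. Let $B$ be an $(n+m)\times n$ matrix whose first $n$ rows have independent Bernoulli$(\varrho)$ entries and whose last $m$ rows are zero. Define

$$
H=\frac{B-\varrho\,\mathbf 1\mathbf 1^\top}{C\sqrt{\varrho n}\,\log n}.
$$

By matrix Bernstein [23], the top block of the numerator has norm $O(\sqrt{\varrho n\log n}+\log n)$ with probability $1-o(1)$. The bottom block has norm $\varrho\sqrt{mn}\le\sqrt{\varrho n}$. Thus $\|H\|_{\rm op}\le1$ with probability $1-o(1)$. If this fails, the test answers arbitrarily.

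With another standard Gaussian matrix $G'$, form

$$
Y=HX+(I-HH^\top)^{1/2}G' .
$$

Given $B,u,v$, this is $\lambda(Hu)v^\top$ plus a standard Gaussian matrix. In the planted case, every row with $(Bu)_i=0$ has mean $\theta^\star=-\eta v$, where

$$
\eta=\frac{\lambda\varrho k}{C\sqrt{\varrho n}\log n}=\Omega\Big(\frac{n^{-\epsilon'}\sqrt\varrho}{\log^{3/2}n}\Big).
$$

This includes all of the last $m$ rows. Each of the first $n$ rows has $(Bu)_i\ne0$ independently with probability at most $\beta/2$. Since $\beta n\ge\sqrt n$, at most $\beta n$ of them do so, with probability $1-o(1)$.

The first $n$ rows are therefore a valid corrupted training set, and the last $m$ are a clean validation set. Run the learner on them to obtain $\hat x\in\mathcal X$.

**Step 3: small regret reveals the planted columns.** View $v$ as $k'=o(\ell)$ random cells of an $\ell\times\ell$ array. The expected number of pairs sharing a row or column is $O(k'^2/\ell)=o(k')$. With probability $1-o(1)$, some permutation matrix therefore covers at least $k'/2$ of these cells.

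Since $w\le\ell\sqrt{2\log d}$, the promised regret is $O(n^{-\epsilon}\ell\sqrt{\varrho\log n})=o(\eta k')$. Hence $v^\top\hat x\ge k'/4$ with probability at least $1/2-o(1)$.

**Step 4: the test.** Answer "planted" if $\max_i(X'\hat x)_i>2\sqrt{\ell\log n}$. The matrix $W'$ is independent of $(\hat x,u,v)$, and $\|\hat x\|^2\le\ell$. Under the null, this answer has probability $o(1)$.

In the planted case, on the event of Step 3, a planted row has conditional mean at least $\lambda k'/4$ and variance at most $\ell$. Since $k'/\sqrt\ell=\Omega(n^{\alpha/4})$, it exceeds the threshold with probability $1-o(1)$. The test has advantage at least $1/2-o(1)$, a contradiction. ∎

### A.6 Proof of Theorem 4

**The instance.** Let $C_1$ be a large constant, $d=\lceil C_1(n+m)^2\omega^4\rceil$ and $r=\omega/\sqrt d\le1/20$. Take $\mathcal B$ as in Section A.4. Draw $g\sim N(0,I_d)$ and set

$$
v=g/\sqrt d,\qquad \mathcal X=\operatorname{conv}(r\mathcal B\cup\{v\}),\qquad \theta^\star=-\eta v,\qquad
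\eta=\frac{\omega}{C_1\sqrt{m+\beta^{-2}\log T}} .
$$

Adding one point to the convex hull keeps $N=O(d)$. With probability at least $0.99$ we have $\|v\|\in[0.9,1.1]$, and then $L\le2$ and $w\le3\omega$. Whenever a fixed solver for $r\mathcal B$ returns a point that is also optimal over $\mathcal X$, the solver for $\mathcal X$ returns that point.

Independently with probability $\beta/2$, shift each training label by $(2\eta/\beta)v$. With probability at least $0.99$, at most $\beta n$ labels are shifted. The $(n+m)\times d$ matrix of all labels is

$$
Y=\zeta g^\top/\sqrt d+W,
$$

where $W$ is standard Gaussian. The training entries of $\zeta$ are independent and centered, and lie in an interval of length $2\eta/\beta$. The validation entries equal $-\eta$. In particular, $\|\zeta\|^2\le(n+m)\omega^2$.

**The data hide the corrupted set.** Given $\zeta$, the columns of $Y$ are independent $N(0,I+\zeta\zeta^\top/d)$ vectors. Their joint Kullback–Leibler divergence from a standard Gaussian matrix is at most $\|\zeta\|^4/(4d)\le1/(4C_1)$. By Pinsker's inequality, $(Y,\zeta)$ is within total variation $0.01$ of a pair in which $Y$ is standard Gaussian and independent of $\zeta$.

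**The solver hides the vertex.** Fix the learner's randomness and run it against the solver for $r\mathcal B$. Normalize its nonzero queries to unit vectors $u_j$, which are functions of $Y$.

Under the independent law, $\|Y\|_{\rm op}\le2\sqrt d$ with probability at least $0.99$. On this event, Hoeffding's inequality and a union bound give

$$
\max_j\frac{|\zeta^\top Yu_j|}{\sqrt d}\le2\eta\sqrt m+O\big((\eta/\beta)\sqrt{\log T}\big)\le\frac\omega2
$$

with probability at least $0.99$. The same bound thus holds under the true law with probability at least $0.97$.

Under the true law, given $(Y,\zeta)$, the variable $u_j^\top g$ is Gaussian with variance at most one and mean

$$
\frac{\zeta^\top Yu_j}{\sqrt d\,(1+\|\zeta\|^2/d)} .
$$

Since $\omega\ge C\sqrt{\log T}$, with probability at least $0.96$ all queries satisfy $|u_j^\top v|<r$. But $\min_{x\in r\mathcal B}u_j^\top x\le-r$. The two solvers then agree on every query, so the actual run also ends in $r\mathcal B$. Its regret is at least

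$$
\eta\|v\|^2-2r\eta\|v\|\ge\eta/2 .
$$

If more than $\beta n$ labels would be shifted, let the adversary do nothing. Averaging over $v$ with $\|v\|\in[0.9,1.1]$ then gives a fixed valid instance on which this regret occurs with probability at least $1/2$. ∎

### A.7 Proofs of the remarks

These arguments are standard and concern the location model.

**Remark 1.** Give $\theta^\star$ the prior $N(0,I/n)$ and corrupt nothing. The posterior mean has law $N(0,I/(2n))$, so the Bayes regret is exactly $(1-2^{-1/2})w/\sqrt n$.

Next let $u$ be a unit vector along a diameter, and take $\theta^\star=\pm\beta u/4$. The two label distributions are within total variation $\beta/5$. By coupling and Markov's inequality, an adversary can turn one sample into the other with probability at least $4/5$. The two regrets of any decision sum to $\beta L/4$, so one of the expected regrets is at least $\beta L/10$.

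**Remark 2.** Permutations that choose independently within $\lfloor\ell/2\rfloor$ diagonal $2\times2$ blocks show that $w=\Omega(\ell)$. The validation mean has expected error $2w/\sqrt m$ in the seminorm $h$.

For the exponential-time estimator, consider all differences $y$ of two binary vectors with $\ell$ ones. There are at most $d^{2\ell}$ of them, and their convex hull contains $\mathcal X-\mathcal X$. Since $\ell\log d=o(n)$, Hoeffding's inequality and a union bound show that, with high probability, every median of $(y^\top\tilde c_i)_{i\le n}$ is within

$$
O\big(\sqrt\ell\,(\beta+\sqrt{\ell\log d/n})\big)
$$

of $y^\top\theta^\star$. A vector that minimizes the largest deviation from these medians has regret at most twice this bound. As $L=\sqrt{2\ell}$, this is $\tilde O(w/\sqrt n+L\beta)$.

**Remark 3.** Evaluating $h$ takes two solver calls. By Gaussian concentration, $\max_ih(\varepsilon_i)=O(w\sqrt{\log n})$ with high probability. Choose the label with the smallest median $h$-distance to the others, and average the $\lceil(1-\beta)n\rceil$ labels nearest to it.

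For $\beta\le\beta_0$, every retained label is within $O(w\sqrt{\log n})$ of $\theta^\star$ in $h$. The retained sample differs from the clean one in $O(\beta n)$ points, so the regret is $\tilde O(w\beta+w/\sqrt n)$. The stated separation follows by comparing Theorems 2 and 4. ∎
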